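# Improved Inapproximability for Maximum 3-Edge-Colored Clustering on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Max $k$-Edge-Colored Clustering problem (MAX-$k$-EC), one colors the vertices of an edge-colored graph and earns the weight of every edge whose two ends receive its color. Alhamdan and Kononov proved that the ratio $\frac{241}{248}\approx 0.972$ cannot be beaten on bipartite graphs with three colors unless P=NP. We lower this bound to $0.8636$ under the Unique Games Conjecture, for simple unweighted bipartite graphs with three colors. This is below the ratio $0.874$ achievable for MAX 2-AND, and hence for all instances in which every vertex sees at most two colors. The proof rests on a sharp Gaussian inequality for a seven-node graph, which we prove by hand. Without the conjecture, we show that it is NP-hard to achieve any constant ratio above $\frac{12}{13}\approx 0.923$ on the same class of graphs.

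**Keywords:** Colored clustering · Hardness of approximation · Gaussian noise stability

## 1 Introduction

An instance of MAX-$k$-EC is a graph $G=(V,E)$ in which each edge $e$ has a positive weight $w_e$ and one of $k$ colors $c(e)$. Under a coloring of the vertices, $e$ is *stable* if both of its ends have color $c(e)$. The task is to maximize the weight of the stable edges, and $OPT(G)$ denotes the maximum. The *chromatic degree* of $G$ is the largest number of distinct edge colors at a vertex.

The problem is due to Angel et al. [5], who gave a $1/e^2$-approximation algorithm. Successive LP roundings raised the ratio to $7/23$ [2], $49/144$ [4], $0.3622$ [3] and $154/405$ [8]. If colors are viewed as players and vertices as items, MAX-$k$-EC is an allocation problem with graph valuations, and the algorithm of Abraham et al. [1] has ratio $1/2$. The case $k=2$ is solvable in polynomial time, while $k=3$ is NP-hard even on bipartite graphs [5]. Solving the three two-color subinstances gives ratio $2/3$ for $k=3$.

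Less is known about hardness of approximation. Alhamdan and Kononov [4] proved the bound $241/248$ for bipartite graphs with three colors, and asked for a better one. We know of no later improvement for this class.

There is a barrier at $0.874$. If the chromatic degree is at most two, then each vertex is a Boolean variable and each edge is a conjunction of two literals. Such instances, with any number of colors, are instances of MAX 2-AND. They therefore have a randomized $0.87414$-approximation algorithm, due to Brakensiek et al. [7]. To get below this value, a reduction must make essential use of vertices that see all three colors.

### 1.1 Our Contributions

Throughout the paper, let

$$\rho=\cos\frac{7\pi}{36},\qquad \gamma=\frac{49}{42+18\rho}=0.86351\ldots$$

Our main result is that, under the Unique Games Conjecture (UGC), it is NP-hard to achieve any constant ratio above $\gamma$ for MAX-3-EC on simple unweighted bipartite graphs (Corollary 1). A proof of the UGC has been announced in a recent preprint [14]. With it, our bound needs only P≠NP. We keep the hypothesis explicit.

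In Section 2 we construct a bipartite edge-colored template on seven nodes and determine its Gaussian value exactly. In Section 3 we turn the template into hard instances. We also give there a gadget reduction that proves the bound $12/13$ without the UGC (Theorem 3).

The passage from a Gaussian inequality to hardness is the method of Khot et al. [12], developed further by Austrin [6] and Raghavendra [15]. We apply it through a theorem of Mossel [13]. The closest constructions are those of Brakensiek et al. [7] for MAX DI-CUT and of Ghoshal et al. [9] for MAX CUT on 3-colorable graphs. The latter also places long codes on the nodes of a fixed graph, namely a triangle. Both use only Boolean variables. Our second reduction follows the gadget method of Håstad [10] and Trevisan et al. [16]. The new ingredients are the template, its analysis and the gadget.

## 2 A Seven-Node Template

Colors and their indices are taken in $\mathbb Z_3$. The *template* $H$ has nodes $A_0,A_1,A_2$ on one side and $B_0,B_1,B_2,O$ on the other. For every color $c$ it has four edges:

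- an *outer* edge $[A_{c+1},B_c]$ of color $c-1$;
- an *outer* edge $[A_{c-1},B_c]$ of color $c+1$;
- two *central* edges $[A_{c+1},O]$ and $[A_{c-1},O]$, both of color $c$.

The outer edges form a hexagon, and $O$ is joined to each $A_i$ by two parallel edges. Parallel edges will be removed in Section 3. The *palette* $\Omega_T$ of a node $T$ is the set of colors at $T$. Thus $\Omega_{A_i}=\Omega_{B_i}=\{i-1,i+1\}$ and $\Omega_O=\mathbb Z_3$.

The two kinds of edges compete. If the three $A$-nodes take distinct colors from their palettes, then three outer edges can be made stable, but only one central edge. Otherwise, two edges of each kind can be made stable. We need a version of this trade-off for Gaussian threshold colorings.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For standard normal variables $X,X'$ that are jointly Gaussian with correlation $r$, put

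$$\Gamma_r(\mu,\nu)=\Pr[X\le\Phi^{-1}(\mu),\ X'\le\Phi^{-1}(\nu)].$$

Set $\rho_e=\rho$ for outer edges and $\rho_e=1/\sqrt2$ for central edges. A *profile* $p$ assigns to each node $T$ a probability distribution $p_T$ on $\Omega_T$. Its *Gaussian value* is

$$F(p)=\sum_{e=[S,T]\in E(H)}\Gamma_{\rho_e}\big(p_S(c(e)),\,p_T(c(e))\big).$$

### 2.1 Analysis

We show that the uniform profile maximizes $F$. By continuity, it suffices to consider profiles in which all probabilities are positive. Fix one. Write $m_c=p_O(c)$, and define $t_i$ by $p_{A_i}(i-1)=\Phi(t_i)$. Put

$$s_c=t_{c+1},\qquad s'_c=-t_{c-1},\qquad \mu_c=\Phi(s_c),\qquad \mu'_c=\Phi(s'_c).$$

Then $\mu_c$ and $\mu'_c$ are the probabilities of color $c$ at $A_{c+1}$ and $A_{c-1}$. We use the rotated coordinates

$$u_c=\frac{s_c+s'_c}{\sqrt2}=\frac{t_{c+1}-t_{c-1}}{\sqrt2},\qquad d_c=\frac{s_c-s'_c}{\sqrt2}=\frac{t_{c+1}+t_{c-1}}{\sqrt2}.$$

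They satisfy

$$u_0+u_1+u_2=0,\qquad d_c=d_{c+1}-u_{c-1}=d_{c-1}+u_{c+1}.\tag{1}$$

Finally, let

$$Y_c(r)=\frac{u_c^2}{2(1-r)}+\frac{d_c^2}{2(1+r)},\qquad W=\frac12\max_c d_c^2+\frac16\sum_c u_c^2 .$$

We bound the outer and the central edges separately. The products $\mu_c\mu'_c$ will appear in the two bounds with opposite signs.

**Lemma 1.** *The two outer edges at $B_c$ contribute to $F(p)$ at most*

$$1-\mu_c\mu'_c+\frac1{2\pi}\int_0^{\pi/9}e^{-Y_c(\sin\alpha)}\,d\alpha .$$

*Proof.* Let $U,V$ be independent standard normal variables, and set

$$X=\rho U+\sqrt{1-\rho^2}\,V,\qquad X'=-\rho U+\sqrt{1-\rho^2}\,V.$$

Their correlation is $1-2\rho^2=-r_0$, where $r_0=\sin(\pi/9)$. Choose $y$ with $\Pr[U>y]=p_{B_c}(c-1)$. The two edges contribute

$$\Pr[U>y,\ X>s_c]+\Pr[U<y,\ X'>s'_c].$$

These two events are disjoint from each other and from the event $\{X\le s_c,\ X'\le s'_c\}$. So the contribution is at most $1-\Gamma_{-r_0}(\mu_c,\mu'_c)$.

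The derivative of a bivariate normal distribution function with respect to the correlation is its density (see [7, Proposition 2.14]). Therefore

$$\Gamma_{-r_0}(\mu_c,\mu'_c)=\mu_c\mu'_c-\int_0^{r_0}\exp\Big(-\frac{s_c^2+2rs_cs'_c+s_c'^2}{2(1-r^2)}\Big)\frac{dr}{2\pi\sqrt{1-r^2}} .$$

The exponent equals $-Y_c(r)$. Substituting $r=\sin\alpha$ finishes the proof. ∎

Let $h=\Phi^{-1}(2/3)>0$. For the central edges we need an elementary fact.

**Lemma 2.** *If $v_0+v_1+v_2=-3h$, then $\Phi(v_0)+\Phi(v_1)+\Phi(v_2)\ge1$.*

*Proof.* If no $v_c$ is positive, convexity of $\Phi$ on $(-\infty,0]$ shows that the sum is at least $3\Phi(-h)=1$. If two are positive, the claim is clear.

Suppose that exactly one is positive, and call it $x$. Convexity, applied to the other two, shows that the sum is at least

$$g(x)=\Phi(x)+2\Phi\big(-\tfrac{3h+x}{2}\big).$$

By the first case, $g(0)\ge1$. On $[0,3h]$ we have $g'(x)=\varphi(x)-\varphi(\frac{3h+x}2)\ge0$, so $g\ge1$ there. For $x\ge3h$ we have $\frac{3h+x}{2}\le x$, so $g(x)\ge\Phi(x)+\Phi(-x)=1$. ∎

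**Lemma 3.** *The six central edges contribute to $F(p)$ at most*

$$1+\sum_c\mu_c\mu'_c-\frac1{12}e^{-W}.$$

*Proof.* Let $U,V$ be independent standard normal variables. Then $X=(U+V)/\sqrt2$ and $X'=(U-V)/\sqrt2$ are independent, and each has correlation $1/\sqrt2$ with $U$. Consider the events

$$M_c=\{U\le\Phi^{-1}(m_c)\},\qquad Q_c=\{X\le s_c,\ X'\le s'_c\}=\{|V-d_c|\le u_c-U\}.$$

The two central edges of color $c$ contribute

$$\begin{aligned}\Pr[M_c,\,X\le s_c]+\Pr[M_c,\,X'\le s'_c]&\le\Pr[M_c]+\Pr[M_c\cap Q_c]\\&=m_c+\mu_c\mu'_c-\Pr[Q_c\setminus M_c].\end{aligned}$$

As $\sum_c m_c=1$, it remains to prove that $\sum_c\Pr[Q_c\setminus M_c]\ge e^{-W}/12$.

For $x\ge0$ and any $d$,

$$\Pr[|V-d|\le x]=e^{-d^2/2}\int_{-x}^x\varphi(v)\cosh(d\,v)\,dv\ge e^{-d^2/2}\Pr[|V|\le x].$$

Write $z_+=\max\{z,0\}$. Conditioning on $U$, we obtain

$$\begin{aligned}\Pr[Q_c\setminus M_c]&\ge e^{-d_c^2/2}\Pr\big[\Phi^{-1}(m_c)<U\le u_c-|V|\big]\\&=e^{-d_c^2/2}\,\mathbb E\big[(\Phi(u_c-|V|)-m_c)_+\big].\end{aligned}$$

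Let $\psi(x)=\sum_c\Phi(u_c-x)-1$. Since $z\mapsto z_+$ is subadditive, summing over $c$ eliminates the $m_c$:

$$\sum_c\Pr[Q_c\setminus M_c]\ge e^{-\max_c d_c^2/2}\;\mathbb E\big[\psi(|V|)_+\big].\tag{2}$$

By (1) and Lemma 2, $\psi(h)\ge0$. Put $K=\exp(-\frac16\sum_cu_c^2)$. By (1) and the AM–GM inequality,

$$-\psi'(x)=\varphi(x)\sum_c e^{u_cx-u_c^2/2}\ge3K\varphi(x).$$

Integrating from $x$ to $h$ gives $\psi(x)\ge K(2-3\Phi(x))$ for $0\le x\le h$. Hence

$$\mathbb E\big[\psi(|V|)_+\big]\ge2K\int_0^h(2-3\Phi(x))\varphi(x)\,dx=2K\int_{1/2}^{2/3}(2-3z)\,dz=\frac K{12}.$$

Together with (2), this proves the lemma. ∎

The last lemma compares the exponential terms in Lemmas 1 and 3.

**Lemma 4.** *For $0\le r\le\frac12$ we have $\sum_c e^{-Y_c(r)}\le\frac32\big(1+e^{-W}\big)$.*

*Proof.* Write $Y_c=Y_c(r)$ and $Z=\frac23\sum_cY_c$. We first show that $Y_c\le Z$ for every $c$. The Cauchy–Schwarz inequality gives $(u_c\pm d_c)^2\le4Y_c$, that is,

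$$2Y_c\ge\max\{t_{c+1}^2,\,t_{c-1}^2\}.$$

Since $0\le r\le\frac12$, it follows that

$$Y_c\le u_c^2+d_c^2=t_{c+1}^2+t_{c-1}^2\le2Y_{c-1}+2Y_{c+1}.$$

This is equivalent to $Y_c\le Z$.

Next we show that $W\le Z$. Let $c$ maximize $d_c^2$, and put $a=\frac{1+r}{6(1-r)}$ and $b=\frac1{3(1+r)}$. Then

$$\begin{aligned}Z-\frac16\sum_iu_i^2&=a\sum_iu_i^2+b\sum_id_i^2\\&\ge bd_c^2+\big(au_{c-1}^2+bd_{c+1}^2\big)+\big(au_{c+1}^2+bd_{c-1}^2\big)\\&\ge\Big(b+\frac2{1/a+1/b}\Big)d_c^2 .\end{aligned}$$

The last step uses (1) and Cauchy–Schwarz. We have $1/a+1/b=3(3+r^2)/(1+r)$, so

$$b+\frac2{1/a+1/b}=\frac12+\frac{(1-r)(1+3r^2)}{6(1+r)(3+r^2)}\ge\frac12 .$$

Thus $W\le Z$.

If $Z=0$, both sides of the claimed inequality equal $3$. Otherwise, concavity of $1-e^{-y}$ on $[0,Z]$ gives

$$\sum_c\big(1-e^{-Y_c}\big)\ge\sum_c\frac{Y_c}Z\big(1-e^{-Z}\big)=\frac32\big(1-e^{-Z}\big)\ge\frac32\big(1-e^{-W}\big),$$

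which rearranges to the claim. ∎

**Theorem 1.** *Every profile satisfies $F(p)\le\frac{49}{12}$, and the uniform profile attains this value.*

*Proof.* Add the three bounds of Lemma 1 to the bound of Lemma 3. Since $\sin(\pi/9)<\frac12$, Lemma 4 applies and gives

$$\begin{aligned}F(p)&\le4+\frac1{2\pi}\int_0^{\pi/9}\sum_ce^{-Y_c(\sin\alpha)}\,d\alpha-\frac{e^{-W}}{12}\\&\le4+\frac{1+e^{-W}}{12}-\frac{e^{-W}}{12}=\frac{49}{12}.\end{aligned}$$

In the uniform profile, an outer edge contributes $\frac12-\frac{\arccos\rho}{2\pi}=\frac{29}{72}$. A central edge contributes $\int_{-\infty}^{-h}\varphi(x)\Phi(-x)\,dx=\frac5{18}$. The total is $6\cdot\frac{49}{72}=\frac{49}{12}$. ∎

## 3 Inapproximability

We first show that weights and parallel edges can be removed. The proof is a standard blow-up by inner-product graphs.

**Lemma 5.** *Fix $\eta>0$. Let $G$ be an edge-colored bipartite multigraph with rational weights of total $1$. In polynomial time one can construct an integer $N$ and a simple unweighted bipartite graph $G'$, with no new colors and no larger chromatic degree, such that $|OPT(G')/N^2-OPT(G)|\le\eta$.*

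*Proof.* Let $q$ be the least prime with $q\ge(|E|+1)/\eta$, and let $N=q^4$. Choose pairwise disjoint sets $S_e\subseteq\mathbb F_q$ with $|S_e|=\lfloor qw_e\rfloor$. The vertex set of $G'$ is $V\times\mathbb F_q^4$. For $e=[u,v]$, join $(u,x)$ to $(v,y)$ in color $c(e)$ whenever $\langle x,y\rangle\in S_e$. The sets $S_e$ are disjoint, so $G'$ is simple. The other structural properties are inherited from $G$.

For a nontrivial additive character $\chi$ of $\mathbb F_q$, the matrix $(\chi(\langle x,y\rangle))_{x,y}$ has orthogonal rows of length $\sqrt N$. Expanding an indicator in characters, we get, for all $X,Y\subseteq\mathbb F_q^4$ and $a\in\mathbb F_q$,

$$\Big|\#\{(x,y)\in X\times Y:\langle x,y\rangle=a\}-\frac{|X||Y|}q\Big|\le N^{3/2}=\frac{N^2}{q^2}.$$

Given a coloring of $G'$, let $f_v(c)$ be the fraction of copies of $v$ that have color $c$. The number of stable edges, divided by $N^2$, is then within $1/q+|E|/q\le\eta$ of

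$$\sum_{e=[u,v]}w_ef_u(c(e))f_v(c(e)).$$

This sum is the expected value of an independent random coloring of $G$, so it is at most $OPT(G)$. It equals $OPT(G)$ when all copies follow an optimal coloring of $G$. ∎

### 3.1 Reduction from Unique Games

**Definition 1 (Unique Games [11]).** *An instance consists of disjoint sets $P,Q$, a label set $[R]$, and a rational probability distribution on constraints $(v,w,\pi)$. Here $v\in P$, $w\in Q$, and $\pi$ is a permutation of $[R]$. A labeling $\ell:P\cup Q\to[R]$ satisfies the constraint if $\ell(v)=\pi(\ell(w))$. The value of the instance is the maximum, over labelings, of the probability that a constraint is satisfied.*

The UGC states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most $\delta$.

For $f:\Omega^R\to[0,1]$, with the uniform measure on $\Omega$, the influence $\mathrm{Inf}_i(f)$ is the expected variance of $f$ in coordinate $i$. It is convex in $f$ and at most $1$. An *$\eta$-noisy copy* $\tilde x$ of $x$ is obtained by resampling each coordinate independently with probability $\eta$. Let $\mathcal Nf(x)=\mathbb Ef(\tilde x)$. In terms of the Efron–Stein decomposition $f=\sum_If_I$,

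$$\sum_i\mathrm{Inf}_i(\mathcal Nf)=\sum_{I\subseteq[R]}|I|(1-\eta)^{2|I|}\|f_I\|_2^2\le\frac1\eta.\tag{3}$$

The *maximal correlation* of a random pair $(a,b)$ is the largest correlation between a function of $a$ and a function of $b$.

**Lemma 6 (Mossel [13, Theorem 1.14]).** *Let $D$ be a distribution of full support on a finite set $\Omega\times\Omega'$, with uniform marginals and maximal correlation at most $r<1$. For every $\eta>0$ there is $\tau>0$ with the following property. For all $R$, and all $f:\Omega^R\to[0,1]$ and $g:\Omega'^R\to[0,1]$ whose influences are all at most $\tau$,*

$$\mathbb E_{(x,y)\sim D^R}[f(x)g(y)]\le\Gamma_r(\mathbb Ef,\mathbb Eg)+\eta .$$

Fix a rational $\eta\in(0,\frac1{10})$. Let $z_e^*=(1+\rho)/4$ for outer edges and $z_e^*=1/3$ for central edges. Choose rational numbers $z_e\in(z^*_e-\eta,z_e^*)$.

Let $e=[S,T]$ be a template edge of color $c$, where $S$ is an $A$-node. Define $D_e$ as the distribution of a pair $(a,b)\in\Omega_S\times\Omega_T$ with uniform marginals and $\Pr[a=b=c]=z_e$. If $T=O$, we also require symmetry between the two values of $b$ other than $c$. These conditions determine $D_e$, and it has full support.

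The variable $a$ takes two values, and its law given $b$ depends only on whether $b=c$. So the maximal correlation of $D_e$ is the correlation between the indicators of $a=c$ and $b=c$. This is $4z_e-1$ for an outer edge and $(6z_e-1)/\sqrt2$ for a central edge. In both cases it lies in $(0,\rho_e)$.

Let $\tau\in(0,1)$ be small enough for Lemma 6 to hold for all twelve pairs $(D_e,\rho_e)$. Put $\delta=\eta^2\tau^2/60$.

**Construction.** Given a Unique Games instance, we build a multigraph $G$. Its vertices are the triples $(w,T,x)$, where $w\in Q$, $T$ is a node of $H$, and $x\in\Omega_T^R$. Write $(x\circ\pi)_j=x_{\pi(j)}$. The weight of a colored edge is the probability that the following procedure outputs it.

1. Draw $v\in P$ from its marginal distribution. Conditionally on $v$, draw two independent constraints $(v,w,\pi)$ and $(v,w',\pi')$.
2. Draw a uniform edge $e=[S,T]$ of $H$, and draw $(x,y)\sim D_e^R$.
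3. Draw independent $\eta$-noisy copies $\tilde x$ and $\tilde y$.
4. Output the edge of color $c(e)$ between $(w,S,\tilde x\circ\pi)$ and $(w',T,\tilde y\circ\pi')$.

For constant $R$ this takes polynomial time. Like $H$, the multigraph $G$ is bipartite and has three colors. Let

$$\kappa=\frac1{12}\sum_ez_e^*=\frac{7+3\rho}{24}=0.39406\ldots$$

**Theorem 2.** *If the Unique Games instance has value at least $1-\delta$, then $OPT(G)\ge\kappa-5\eta$. If it has value at most $\delta$, then $OPT(G)\le\frac{49}{144}+2\eta$.*

The agreement of $49/144$ with the approximation ratio in [4] is a coincidence.

*Proof.* Let $\ell$ be a labeling of value at least $1-\delta$. Give the vertex $(w,T,x)$ the color $x_{\ell(w)}$. The output edge is stable whenever three conditions hold: both constraints are satisfied, coordinate $\ell(v)$ is resampled in neither string, and $x_{\ell(v)}=y_{\ell(v)}=c(e)$. This has probability at least

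$$\frac1{12}\sum_ez_e-2\delta-2\eta\ge\kappa-5\eta.$$

Now suppose that the value is at most $\delta$, and fix a coloring of $G$. We may assume that each vertex $(w,T,x)$ has a color in $\Omega_T$, since any other color makes none of its edges stable. For the fifteen pairs $(T,c)$ with $c\in\Omega_T$, let $f_{w,T,c}(x)$ be the indicator that $(w,T,x)$ has color $c$. Define

$$g_{v,T,c}(x)=\mathbb E_{(w,\pi)\mid v}\big[(\mathcal Nf_{w,T,c})(x\circ\pi)\big].$$

Conditionally on $v$, the output edge is stable with probability

$$\frac1{12}\sum_{e=[S,T]}\mathbb E_{(x,y)\sim D_e^R}\big[g_{v,S,c(e)}(x)\,g_{v,T,c(e)}(y)\big].\tag{4}$$

The means $p_T(c)=\mathbb Eg_{v,T,c}$ form a profile. Call $v$ *good* if all influences of all fifteen functions $g_{v,T,c}$ are at most $\tau$. For good $v$, Lemma 6 and Theorem 1 bound (4) by

$$\frac{F(p)}{12}+\eta\le\frac{49}{144}+\eta .$$

Let $\beta$ be the probability that $v$ is not good. It remains to show that $\beta\le\eta$. For $w\in Q$, let

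$$L_w=\{j:\mathrm{Inf}_j(\mathcal Nf_{w,T,c})\ge\tau/2\text{ for some }(T,c)\}.$$

By (3), $|L_w|\le30/(\eta\tau)$. Label $w$ with a uniform element of $L_w$. If $v$ is not good, label it with an $i$ such that $\mathrm{Inf}_i(g_{v,T,c})>\tau$ for some $(T,c)$. Choose all remaining labels arbitrarily.

For such $v$, $i$, $T$ and $c$, convexity gives

$$\mathbb E_{(w,\pi)\mid v}\big[\mathrm{Inf}_{\pi^{-1}(i)}(\mathcal Nf_{w,T,c})\big]>\tau.$$

So $\pi^{-1}(i)\in L_w$ with conditional probability at least $\tau/2$. The expected value of the labeling is therefore at least $\beta\cdot\frac\tau2\cdot\frac{\eta\tau}{30}$. It is also at most $\delta=\eta^2\tau^2/60$, and hence $\beta\le\eta$. ∎

**Corollary 1.** *Assume the UGC. For every $\varepsilon>0$, it is NP-hard to approximate MAX-3-EC within $\gamma+\varepsilon$, even on simple unweighted bipartite graphs.*

*Proof.* Apply Lemma 5 to $G$. By Theorem 2, it is NP-hard to distinguish $OPT(G')\ge(\kappa-6\eta)N^2$ from $OPT(G')\le(\frac{49}{144}+3\eta)N^2$. As $\eta\to0$, the quotient of the second bound by the first tends to $\frac{49}{144\kappa}=\gamma$. ∎

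### 3.2 A Bound without Unique Games

Consider $m$ equations of the form $x_jx_{j'}x_{j''}=b$ in variables $x_1,\dots,x_n\in\{\pm1\}$, each with three distinct variables. Håstad [10] proved that, for every $\delta>0$, it is NP-hard to distinguish the following cases:

- some assignment satisfies at least $(1-\delta)m$ equations;
- every assignment satisfies at most $(\frac12+\delta)m$ equations.

The *gadget of sign* $b\in\{\pm1\}$ has three terminals $a_0,a_1,a_2$. For each $c\in\mathbb Z_3$ it has one private vertex, with three edges:

| Other end | Color | Weight |
|---|---|---|
| $a_{c+b}$ | $c$ | 2 |
| $a_{c-b}$ | $c$ | 3 |
| $a_c$ | $c-b$ | 3 |

The terminal $a_i$ sees only the colors $i\pm1$. We may therefore write its color as $i+\xi_i$ with $\xi_i\in\{\pm1\}$.

**Lemma 7.** *Given the colors of the terminals, the largest stable weight in the gadget of sign $b$ is*

$$9+\frac34\,b\,\xi_0\xi_1\xi_2-\frac b4(\xi_0+\xi_1+\xi_2).$$

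*Proof.* Let $J=\{i:\xi_i=-b\}$. With its best color, the private vertex of index $c$ earns

$$\max\big\{2\cdot\mathbf 1[c+b\in J]+3\cdot\mathbf 1[c-b\notin J],\ \ 3\cdot\mathbf 1[c\in J]\big\}.$$

For $|J|=0,1,2,3$, the sums over $c$ are $3+3+3$, $\;3+5+0$, $\;2+3+5$ and $3+3+3$. The stated formula equals $9+\frac34(-1)^{|J|}-\frac14(3-2|J|)$, which takes the same values $9,8,10,9$. ∎

**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate MAX-3-EC within $\frac{12}{13}+\varepsilon$, even on simple unweighted bipartite graphs of chromatic degree at most two.*

*Proof.* Create a terminal $(j,i,s)$ for each variable index $j$, each $i\in\mathbb Z_3$ and each $s\in\{\pm1\}$. Consider every equation, with right-hand side $b$, every ordering $(j_0,j_1,j_2)$ of its variables, and every $(s_0,s_1,s_2)\in\{\pm1\}^3$. For each such choice, add a gadget of sign $bs_0s_1s_2$ with terminals $a_i=(j_i,i,s_i)$. The resulting graph $G$ has $48m$ gadgets, is bipartite, and has chromatic degree two.

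Let $\Lambda(x,y,z)$ be the average of $b\,x_{j_0}y_{j_1}z_{j_2}$ over all equations and orderings. This is a symmetric trilinear form. An assignment $x$ satisfies a fraction $(1+\Lambda(x,x,x))/2$ of the equations.

Suppose that the terminal $(j,i,s)$ has color $i+\xi(j,i,s)$. Define vectors $y^0,y^1,y^2\in[-1,1]^n$ by

$$y^i_j=\tfrac12\big(\xi(j,i,1)-\xi(j,i,-1)\big).$$

When we average Lemma 7 over the signs $s_i$, the linear terms cancel. So the best extension to the private vertices has stable weight

$$48m\Big(9+\frac34\Lambda(y^0,y^1,y^2)\Big).$$

If $x$ satisfies at least $(1-\delta)m$ equations, take $\xi(j,i,s)=sx_j$. Then $y^0=y^1=y^2=x$, and $OPT(G)\ge48m(\frac{39}4-\frac32\delta)$.

In the second case, $\Lambda(x,x,x)\le2\delta$ on $\{\pm1\}^n$. This polynomial in $x$ is odd and multilinear, so $|\Lambda(x,x,x)|\le2\delta$ on $[-1,1]^n$. For uniform $s\in\{\pm1\}^3$, let $x^s=\frac13(s_0y^0+s_1y^1+s_2y^2)$. Polarization gives

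$$\Lambda(y^0,y^1,y^2)=\frac{27}6\,\mathbb E_s\big[s_0s_1s_2\,\Lambda(x^s,x^s,x^s)\big]\le9\delta .$$

Hence $OPT(G)\le48m(9+\frac{27}4\delta)$.

The quotient of the two bounds tends to $12/13$ as $\delta\to0$. Each gadget has total weight $24$, so both bounds are constant fractions of the total weight. Normalizing the weights and applying Lemma 5 with small $\eta$ completes the proof. ∎

## 4 Conclusion

For bipartite graphs with three colors, we have lowered the inapproximability bound $241/248$ to $12/13$ assuming only P≠NP, and to $0.8636$ assuming also the UGC. Under the UGC and NP⊄BPP, this class is thus strictly harder to approximate than the class of all graphs of chromatic degree two, with any number of colors.

Theorem 1 is exact for our template, but we do not claim that $\gamma$ is the approximation threshold. The following questions remain.

- Where between $2/3$ and $\gamma$ is the threshold for MAX-3-EC? A semidefinite rounding for vertices that see three colors seems the natural way to raise the lower end.
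- Is the threshold for three colors the same on bipartite graphs and on general graphs?
- Our soundness proof uses only that the three color classes at $O$ have measures summing to one. How much more can be gained from their disjointness?

## References

[1] I. Abraham, M. Babaioff, S. Dughmi and T. Roughgarden. "Combinatorial Auctions with Restricted Complements". In: *EC* (2012). arXiv:1205.4104.

[2] A. Ageev and A. Kononov. "Improved Approximations for the Max k-Colored Clustering Problem". In: *WAOA 2014* (2015), pp. 1–10.

[3] A. Ageev and A. Kononov. "A 0.3622-Approximation Algorithm for the Maximum k-Edge-Colored Clustering Problem". In: *MOTOR* (2020).

[4] Y. M. Alhamdan and A. Kononov. "Approximability and Inapproximability for Maximum k-Edge-Colored Clustering Problem". In: *CSR* (2019).

[5] E. Angel, E. Bampis, A. Kononov, D. Paparas, E. Pountourakis and V. Zissimopoulos. "Clustering on k-Edge-Colored Graphs". In: *Discrete Applied Mathematics* 211 (2016), pp. 15–22.

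[6] P. Austrin. "Towards Sharp Inapproximability for Any 2-CSP". In: *SIAM Journal on Computing* 39 (2010).

[7] J. Brakensiek, N. Huang, A. Potechin and U. Zwick. "Separating MAX 2-AND, MAX DI-CUT and MAX CUT". In: *FOCS* (2023). arXiv:2212.11191.

[8] A. Crane, T. Stanley, B. D. Sullivan and N. Veldt. "Edge-Colored Clustering in Hypergraphs: Beyond Minimizing Unsatisfied Edges" (2025). arXiv:2502.13000.

[9] S. Ghoshal, N. Huang, E. Lee, K. Makarychev and Y. Makarychev. "On the Approximability of Max-Cut on 3-Colorable Graphs and Graphs with Large Independent Sets" (2026). arXiv:2604.10318.

[10] J. Håstad. "Some Optimal Inapproximability Results". In: *Journal of the ACM* 48 (2001), pp. 798–859.

[11] S. Khot. "On the Power of Unique 2-Prover 1-Round Games". In: *STOC* (2002).

[12] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. "Optimal Inapproximability Results for MAX-CUT and Other 2-Variable CSPs?" In: *SIAM Journal on Computing* 37 (2007).

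[13] E. Mossel. "Gaussian Bounds for Noise Correlation of Functions". In: *Geometric and Functional Analysis* 19 (2010). arXiv:math/0703683.

[14] OpenAI. "The Unique Games Theorem". Preprint, September 2026. github.com/openai/math.

[15] P. Raghavendra. "Optimal Algorithms and Inapproximability Results for Every CSP?" In: *STOC* (2008).

[16] L. Trevisan, G. B. Sorkin, M. Sudan and D. P. Williamson. "Gadgets, Approximation, and Linear Programming". In: *SIAM Journal on Computing* 29 (2000).
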